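# The smallest gain in the data rate of dirty paper coding in nearly Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergel, Yellin and Shamai showed that dirty paper coding (DPC) achieves the Gaussian rate $\frac12\log(1+\mathrm{SNR})$ for arbitrary distributions of the interference and of a noise uncorrelated with the input. We ask how much can be added to this bound when the noise is at relative entropy $D$ from the Gaussian. Without interference, the gain is of order $D$. We consider memoryless noise that does not depend on the input, a fixed SNR, and small $D$. We prove that the bound can always be raised by $\exp(-a_1D^{-2}\log(1/D))$. For Gaussian interference of any fixed positive power, we construct a noise for which no coding scheme exceeds the bound by more than $\exp(-a_2D^{-2}\log(1/D))$. The constants $a_1,a_2>0$ depend only on the signal and interference powers. In particular, Shannon's entropy-power lower bound does not extend to DPC.

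## I. Introduction

A transmitter that serves several users knows much of the interference that each of them receives, and can precode against it. The disturbance that remains is seldom exactly Gaussian. On an interference-free link this is an advantage, since a departure from Gaussianity raises the capacity by a proportional amount. It is natural to ask whether a precoded link keeps this advantage.

Costa's dirty paper coding (DPC) [2] removes known Gaussian interference at no cost when the noise is Gaussian. Bergel, Yellin and Shamai [1] proved a lower bound for general noise and interference, which uses only second-order statistics and is tight for nearly Gaussian noise. We study how far their bound can be improved by using one more statistic, the entropy of the noise.

Let $D$ be the relative entropy between the noise and a Gaussian with the same mean and variance. For memoryless noise that does not depend on the input, fixed powers and small $D$, we show that the best possible improvement is
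$$\exp\left(-\Theta\left(\frac{\log(1/D)}{D^2}\right)\right).$$
The lower bound holds for every interference of finite variance. It uses a precoder that quantizes part of its signal, with a separate dither in each cell. The matching example needs only Gaussian interference, of any positive power. In that example the interference-free gain is almost exactly $D$, and known interference destroys all but an exponentially small part of it.

Section II gives the model and reviews earlier work. Section III states the results, Section IV proves them, and Section V concludes.

## II. System model & Previous works

The channel is
$$Y=X+Z+N, \tag{1}$$
with average input power at most $P>0$. The pairs $(Z,N)$ are iid over time and are not affected by the input. The transmitter knows the interference sequence non-causally, and the receiver does not. This is the model of [1] with a constant gain and input-independent noise.

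The interference $Z$ has finite variance. The noise $N$ has zero mean, unit variance, a density $p$ and finite differential entropy. Logarithms are natural. We write $\gamma_s$ for the $\mathcal N(0,s)$ density, $\phi=\gamma_1$, and $G$ for an independent standard Gaussian variable. Define
$$C_G=\tfrac12\log(1+P),\qquad D(N)=D(p\|\phi)=h(G)-h(N).$$

The capacity is given by the Gel'fand–Pinsker formula [4], [5, Secs. 7.6–7.7]:
$$C=\sup\,\big[I(U;Y)-I(U;Z)\big]. \tag{2}$$
The supremum is over Markov chains $(U,X)-Z-N$ with $E[X^2]\le P$ and $I(U;Z)<\infty$. We denote the capacity without interference by $C_0$.

### A. Previous works

Shannon's bounds [3] (see also [8]) read
$$\tfrac12\log\big(1+Pe^{2D(N)}\big)\le C_0\le C_G+D(N). \tag{3}$$
Thus $C_0-C_G$ lies between $\frac{P}{1+P}D(N)$ and $D(N)$. Further interference-free bounds appear in [9].

With known interference, $C=C_G$ for independent Gaussian noise [2], [7]. Cohen and Lapidoth [6] proved $C\ge C_G$ for Gaussian interference and arbitrary independent noise. Corollary 1 of [1] gives $C\ge C_G$ throughout the model (1), and for more general noise.

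Lemma 1 of [1], with a Gaussian input and $\alpha=\beta=1$, also gives
$$C\ge C_G+D(N)-\tfrac12\log(1+1/P).$$
Hence a large non-Gaussianity is recovered up to an additive constant. This bound gives no improvement when $D(N)$ is small. We know of no earlier bound that adds to $C_G$ a positive function of $D(N)$ alone in that range.

Cohen and Lapidoth [10] showed that $C$ can be smaller than $C_0$ for non-Gaussian noise. Cohen and Zamir [11] made the loss unbounded on discrete alphabets, using noise supported on a difference set. Our example borrows their idea that noise without a dominant period resists precoding. Here, however, the input is real and power limited, and the converse must be accurate to within an exponentially small term.

## III. Main results

Let $\ell(D)=D^{-2}\log(1/D)$.

**Theorem 1 (Improved lower bound).** *For every $P>0$ there are $a_1,D_1>0$ with the following property. If $0<D\le D_1$ and $D(N)\ge D$, then*
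$$C\ge C_G+e^{-a_1\ell(D)}.$$
*The interference may have any distribution of finite variance, and may be dependent on the noise.*

*Proof:* See Section IV-B.

The next theorem shows that only the constant $a_1$ can be improved.

**Theorem 2 (Matching example).** *For every $P,Q>0$ there are $a_2,D_2>0$ with the following property. Let $Z\sim\mathcal N(0,Q)$ and $0<D\le D_2$. There is a noise $N$, independent of $Z$, with $D(N)=D$ and*
$$C\le C_G+e^{-a_2\ell(D)},\qquad C_0\ge C_G+D-e^{-a_2\ell(D)}.$$
*Its density is smooth and satisfies $|p/\phi-1|\le D^{1/5}$ everywhere.*

*Proof:* See Section IV-D.

The example lies within the model of [1], so it also limits any refinement of the bound in that wider model. Together, the theorems determine the worst-case gain for a fixed interference.

**Corollary 1.** *Fix $P>0$ and $Z=Z_G+Z'$, where $Z_G$ is a nondegenerate Gaussian and $Z'$ is independent of it, with finite variance. Let $\Gamma(D)$ be the infimum of $C-C_G$ over noises independent of $Z$ with $D(N)=D$. Then*
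$$\log\frac1{\Gamma(D)}=\Theta\big(D^{-2}\log(1/D)\big)\qquad (D\to0).$$
*In particular, the lower bound in (3) fails for $C$, as does every bound $C\ge C_G+cD(N)^k$ with fixed $c,k>0$.*

*Proof:* Theorem 1 bounds $\Gamma$ from below. For the other direction, extend the joint law so that $(U,X)-Z-(Z_G,Z')$ is a Markov chain. Then
$$I(U;Y)-I(U;Z)\le I(U;Y|Z')-I(U;Z_G|Z')\le I(U,Z';Y-Z')-I(U,Z';Z_G).$$
The last expression is at most the capacity with interference $Z_G$, to which Theorem 2 applies. ∎

The theorems rest on two lemmas. The first is a routine specialization of (2), in the spirit of [1, Lemma 1] and of the strong-interference formula in [11].

**Lemma 1.** *Let $(T,V,\mathbf K)$ be independent of $(Z,N)$. Suppose that $T$ is a nondegenerate Gaussian, independent of the random vector $\mathbf K$, and that $E(V-T)^2\le P$. Then*
$$C\ge h(T)-h(V+N)+I(\mathbf K;V+N).$$

The second lemma is the main tool for the converse. Write $p=\phi\cdot(1+\rho)$. For a random variable $V$ with law $P_V$, define
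$$\chi(V)=\int\frac{\big((\phi\rho)*P_V\big)^2}{\phi*P_V}\,dy .$$
This is the chi-square divergence of $V+N$ from $V+G$.

**Lemma 2.** *Let $Z\sim\mathcal N(0,Q)$, $Q>0$, be independent of $N$, and put*
$$t=\frac{Q}{(1+P)(1+P+Q)}\in(0,1).$$
*Suppose that, for some $\eta\in(0,1]$ and $\varepsilon>0$:*

- *(a) $\|\rho\|_\infty\le\eta/100$;*
- *(b) $\|\rho*\gamma_{1/2}\|_\infty\le\varepsilon$;*
- *(c) $\chi(V)\le\frac1{100}E(V-V_0)^2+\varepsilon$ for every pair $(V,V_0)$ with $V_0\sim\mathcal N(0,t)$ and $|V-V_0|\le\eta$.*

*Then $C\le C_G+3\varepsilon$.*

The lemma replaces the optimization over all auxiliary variables in (2) by a test on small displacements of one Gaussian variable. Condition (c) resembles the Wasserstein continuity of entropy in [14], but it is quadratic in the displacement.

## IV. Proofs

Below, $n$ is a sufficiently large integer. The threshold on $n$, the constants $c,c_1,c_2>0$, and the constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $P$ in Section IV-B, and only on $(P,Q)$ in Section IV-D. The value of $c$ may change between lines.

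### A. Proof of Lemma 1

Take $X=V-T$ and $U=(Z-T,\mathbf K)$ in (2). Then $I(U;Z)=h(Z-T)-h(T)$. Since $Y-(Z-T)=V+N$,
$$I(U;Y)\ge I(Z-T;Y|\mathbf K)\ge h(Z-T)-h(V+N|\mathbf K).$$
Subtracting gives $C\ge h(T)-h(V+N|\mathbf K)$, which is the claim. ∎

### B. Proof of Theorem 1

Put $\beta=1/P$, $\Delta=1/n$ and $L=\sqrt{3\log n}$. We will prove
$$C\le C_G+e^{-2\beta n^2}\quad\Longrightarrow\quad D(N)\le c_1\frac{\sqrt{\log n}}{n}. \tag{4}$$
For $n=\lceil4c_1\sqrt{\ell(D)}\rceil$ and small $D$, the last quantity is less than $D$. So (4) implies the theorem. Assume from now on the hypothesis of (4).

**Step 1: Low frequencies.** This step is a standard Gaussian deconvolution argument; compare [12].

Let $W\sim\mathcal N(0,\beta)$. Lemma 1 with $V=W$, $T=(1+P)W$ and constant $\mathbf K$ gives
$$C\ge C_G+D(\gamma_\beta*p\,\|\,\gamma_{1+\beta}).$$
By Pinsker's inequality, $\|\gamma_\beta*(p-\phi)\|_1\le\sqrt2e^{-\beta n^2}$. Therefore the Fourier transforms satisfy
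$$|\hat p(\omega)-\hat\phi(\omega)|\le\sqrt2\,e^{-\beta n^2/2}\qquad(|\omega|\le n). \tag{5}$$

Let $K$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $\bar p$ be the density of $N+\Delta K$, so that $0<\bar p\le n$.

By Taylor's theorem, the density of $G+\Delta K$ is uniformly within $O(\Delta^2)$ of $\phi$. Fourier inversion and (5) then give
$$\|\bar p-\phi\|_\infty\lesssim\Delta^2,\qquad \|\gamma_\beta*p-\gamma_{1+\beta}\|_\infty\le e^{-cn^2}. \tag{6}$$
Since $\phi(L+2)=\Delta^{3/2+o(1)}$, it follows that
$$\tfrac12\phi\le\bar p\le2\phi\ \text{ on }[-L-2,L+2],\qquad \bar m:=\int_{|x|>L}\bar p\lesssim\Delta^{3/2}. \tag{7}$$

On $[-L,L]$ we have $|\bar p\log\bar p-\phi\log\phi|\lesssim\Delta^2\log n$. Outside this interval, $-\bar p\log\bar p$ has integral at least $-\bar m\log n$, and $-\phi\log\phi$ has integral $O(L\Delta^{3/2})$. Hence $h(N+\Delta K)\ge h(G)-\Delta$.

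Define
$$\Psi(w)=w\log w-w+1,\qquad w_x=\frac{p(x-\Delta K)}{\bar p(x)},\qquad \lambda(x)=\bar p(x)\,E\Psi(w_x).$$
Here $\Psi\ge0$ and $Ew_x=1$. Also $\int\lambda=I(K;N+\Delta K)=h(N+\Delta K)-h(N)$. Thus
$$D(N)\le\Delta+\int\lambda(x)\,dx. \tag{8}$$

**Step 2: A partly quantized precoder.** Fix an integer $i$ with $|i|\le L+\frac12$. Divide the unit interval centered at $\beta i$ into $n$ cells of length $\Delta$. Let $m_j$ be the probability that $W$ lies in cell $j$, let $u_j$ be its conditional mean there, and put $M=\sum_jm_j$. Note that $M\ge n^{-O(1)}$.

Let $\mathbf K=(K_1,\dots,K_n)$ consist of independent copies of $K$, independent of $W$. Set
$$V=\begin{cases}u_j+\Delta K_j,& W\text{ in cell }j,\\ W,&W\text{ in no cell.}\end{cases}$$
Both $E(V-W)^2$ and $|E[W(V-W)]|$ are $O(M\Delta^2)$. Hence $EV^2\le\beta+O(M\Delta^2)$, and for $0\le s\le P$,
$$E\big((1+s)W-V\big)^2\le s^2\beta+O(M\Delta^2).$$
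So $T=(1+s)W$ meets the power constraint for some $s=P-O(M\Delta^2)$.

The Gaussian bound on $h(V+N)$ gives $h(T)-h(V+N)\ge C_G-O(M\Delta^2)$. Moreover $e^{-2\beta n^2}\le M\Delta^2$. Lemma 1 and the independence of the dithers therefore yield
$$\sum_jI(K_j;V+N)\le I(\mathbf K;V+N)\lesssim M\Delta^2. \tag{9}$$

Let $g$ be the density of $V+N$. Cell $j$ contributes $m_j\bar p(y-u_j)$ to $g(y)$. Conditioning on $K_j$ changes this term to $m_jp(y-u_j-\Delta K_j)$ and leaves the others unchanged. With
$$\alpha_j(x)=\frac{m_j\bar p(x)}{g(u_j+x)}\in(0,1],$$
we obtain
$$I(K_j;V+N)=m_j\int\frac{\bar p(x)}{\alpha_j(x)}\,E\Psi\big(1+\alpha_j(x)(w_x-1)\big)\,dx. \tag{10}$$

We bound the nonnegative integrand with two inequalities, valid for $0<\alpha\le1$ and $w\ge0$:
$$\Psi(1+\alpha(w-1))\ge\tfrac12\alpha^2\Psi(w), \tag{11}$$
$$\Psi(1+\alpha(w-1))\ge\alpha\big[\Psi(w)-1-w\log(1/\alpha)\big]. \tag{12}$$
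For (11), write $\Psi(1+z)=z^2\int_0^1\frac{1-s}{1+sz}\,ds$. The integral decreases in $z$, and equals $1$ at $z=-1$ and $\frac12$ at $z=0$. For (12), apply $(a+b)\log(a+b)\ge a\log a+b\log b$ with $a=1-\alpha$ and $b=\alpha w$, and use $(1-\alpha)\log(1-\alpha)\ge-\alpha$.

**Step 3: The interval $[-L,L]$.** Let $|x-i|\le\frac12$ and $y=u_j+x$. Then $|y-u_l|\le L+2$ for every $l$. By (7), and since $L\Delta\to0$, we have $\bar p(y-u_l)\le3\phi(y-u)$ for all $u$ in cell $l$. So the cells contribute at most $3\gamma_{1+\beta}(y)$ to $g(y)$.

The remaining part of $g(y)$ is at most $(\gamma_\beta*p)(y)$. This is at most $2\gamma_{1+\beta}(y)$, by (6) and $|y|\lesssim L$. As $m_j\ge\frac12\Delta\gamma_\beta(u_j)$, we get
$$\alpha_j(x)\ge\frac{\Delta}{20}\,\frac{\gamma_\beta(u_j)\phi(x)}{\gamma_{1+\beta}(u_j+x)}=\frac\Delta{20}\,\gamma_{\beta/(1+\beta)}\Big(\frac{u_j-\beta x}{1+\beta}\Big)\gtrsim\Delta,$$
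because $|u_j-\beta x|\le(1+\beta)/2$.

Now (9)–(11) give $M\Delta\int_{i-1/2}^{i+1/2}\lambda\lesssim M\Delta^2$. The factor $M$ cancels. Summing over $i$,
$$\int_{-L}^L\lambda\lesssim L\Delta. \tag{13}$$

**Step 4: The tails.** Take $i=0$, so that $M$ is a positive constant. Restrict (10) to $|x|>L$ and use (12) and (9):
$$M\int_{|x|>L}\lambda\le O(\Delta^2)+\sum_j\int_{|x|>L}m_j\bar p(x)\log\frac e{\alpha_j(x)}\,dx.$$
The weights $m_j\bar p(x)\,dx$ in the last term have total mass $M\bar m$, and $\sum_j\int m_j\bar p/\alpha_j\le n$. By Jensen's inequality and (7), this term is at most
$$M\bar m\log\frac{en}{M\bar m}\lesssim\Delta^{3/2}\log n.$$
Together with (8) and (13), this proves (4). ∎

### C. Proof of Lemma 2

Fix $(U,X)$ admissible in (2), and put $V=X+Z$ and $Y_0=V+G$. We first identify a penalty that this strategy pays in Gaussian noise. We then show that replacing $G$ by $N$ gains at most this penalty plus $3\varepsilon$.

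**Step 1: The penalty.** Define the conditional density $q$ by
$$\gamma_{1+P+Q}(y)\,q(z|y)=\gamma_Q(z)\,\gamma_{1+P}(y-z). \tag{14}$$
In $z$, it is Gaussian with variance $(1+P)^2t$. As a function of $y$,
$$q(z|y)\propto\exp\Big(-\frac{ty^2}2+\frac{yz}{1+P}\Big). \tag{15}$$

For almost every $u$, conditionally on $U=u$, the pair $(Z,V)$ has finite second moments and $Z$ has a density $\pi$ of finite entropy. Let $\kappa_z$ be the law of $V$ given $Z=z$ and $U=u$, chosen arbitrarily where $\pi(z)=0$. Let $g$ be the density of $Y_0$ given $U=u$. With respect to the measure $dz\,\kappa_z(dv)\,dy$, define the probability densities
$$\mu(z,v,y)=\pi(z)\phi(y-v),\qquad \nu(z,v,y)=g(y)q(z|y).$$
Put $\delta(u)=D(\mu\|\nu)$. By (14),
$$E\delta(U)=I(U;Z)+h(Y_0|U)-h(G)-E\log\gamma_{1+P}(X+G)+E\log\gamma_{1+P+Q}(Y_0).$$

The power constraint gives $-E\log\gamma_{1+P}(X+G)-h(G)\le C_G$. Since $EY^2=EY_0^2$, the last term is at most $-h(Y)$. Therefore
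$$I(U;Y)-I(U;Z)\le C_G+h(Y_0|U)-h(Y|U)-E\delta(U).$$

We now fix $u$ and omit the conditioning. It suffices to prove $h(V+G)-h(V+N)\le\delta+3\varepsilon$. If $g_N$ is the density of $V+N$, then
$$\begin{aligned}h(V+G)-h(V+N)&=D(g_N\|g)+\int(g_N-g)\log g\\&\le\chi(V)+E[\rho(G)\log g(Y_0)].\end{aligned} \tag{16}$$
The integrals exist because $|\log g|$ grows at most quadratically.

**Step 2: The second term of (16).** Let $\Lambda=\nu/\mu$, evaluated at $(Z,V,Y_0)$, and let $\psi=\Lambda-1-\log\Lambda\ge0$. Since $E\Lambda\le1$, we have $E\psi\le\delta$.

For fixed $(z,v)$, the function $\log g(y)-\log\Lambda$ is a quadratic polynomial in $y$. The moments of $\phi\rho$ of orders $0,1,2$ vanish. Hence
$$E[\rho(G)\log g(Y_0)]=E[\rho(G)\log\Lambda]=E[\rho(G)\Lambda]-E[\rho(G)\psi].$$

The term $E[\rho(G)\Lambda]$ is the $\nu$-integral of $\rho(y-v)$ over $\{\pi(z)>0\}$. For fixed $z$, (15) shows that $y\mapsto g(y)q(z|y)$ is a positive mixture of Gaussian densities of variance $1/(1+t)>\frac12$. By (b), this term is at most $\varepsilon$. Using (a),
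$$E[\rho(G)\log g(Y_0)]\le\varepsilon+0.01\,\delta. \tag{17}$$

**Step 3: A small penalty makes $V$ close to a Gaussian mixture.** We use the Hellinger distance, $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, whose square is at most $D(f\|f')$.

Given $(Z,V,Y_0)$, draw $Z'\sim q(\cdot|Y_0)$ and then $V'\sim\kappa_{Z'}$. The triple $(Z',V',Y_0)$ has law $\nu$, so
$$d_H(P_V,P_{V'})\le\sqrt\delta. \tag{18}$$
Define
$$V_0=V+\frac{Z'-Z}{1+P},\qquad \xi=V'-V_0.$$
Given $(Z,V,Y_0)$, the variable $V_0$ is exactly Gaussian with variance $t$. We claim that
$$E\min(1,\xi^2)\le36\,\delta. \tag{19}$$

The joint density of $(Z,V,Z',V',Y_0)$ with respect to $dz\,\kappa_z(dv)\,dz'\,\kappa_{z'}(dv')\,dy$ is
$$\mu_1=\pi(z)\phi(y-v)q(z'|y).$$
Let $\mu_2$ be obtained by exchanging $(z,v)$ and $(z',v')$. Both have divergence $\delta$ from the symmetric density $g(y)q(z|y)q(z'|y)$. Hence $d_H^2(\mu_1,\mu_2)\le4\delta$.

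For fixed $(z,v,z',v')$, (15) shows that $\mu_1$ and $\mu_2$ are multiples of Gaussian densities in $y$. Both Gaussians have variance $1/(1+t)$, and their means are
$$\frac{v+z'/(1+P)}{1+t}\qquad\text{and}\qquad\frac{v'+z/(1+P)}{1+t}.$$
The means differ by $\xi/(1+t)$. The square roots $f_1,f_2$ of these Gaussian densities are therefore unit vectors of $L^2$ with
$$\langle f_1,f_2\rangle^2=e^{-\xi^2/(4(1+t))}\le e^{-\xi^2/8}.$$
For all $a,b\ge0$ we have $\|\sqrt af_1-\sqrt bf_2\|^2\ge a(1-\langle f_1,f_2\rangle^2)$. Integrating over $(z,v,z',v')$ gives
$$4\delta\ge E\big[1-e^{-\xi^2/8}\big]\ge\tfrac19E\min(1,\xi^2),$$
which is (19).

**Step 4: The first term of (16).** Let $V''=V'$ if $|\xi|\le\eta$, and $V''=V_0$ otherwise. The functional $\chi$ is translation invariant and convex in the law. We may thus apply (c) conditionally on $(Z,V,Y_0)$ and average. By (19),
$$\chi(V'')\le0.36\,\delta+\varepsilon.$$
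Also $d_H^2(P_{V'},P_{V''})\le2\Pr(|\xi|>\eta)\le72\delta/\eta^2$. With (18), this gives $d_H(P_V,P_{V''})\le10\sqrt\delta/\eta$.

To pass from $V''$ to $V$, we use
$$\big|\sqrt{\chi(V)}-\sqrt{\chi(V'')}\big|\le3\|\rho\|_\infty\,d_H(P_V,P_{V''}). \tag{20}$$
To prove it, let $m$ dominate both laws. Put $f_y(v)=\big(\phi(y-v)\,\frac{dP_V}{dm}(v)\big)^{1/2}$, and define $f''_y$ likewise. Let $A_y$ be multiplication by $\rho(y-\cdot)$ on $L^2(m)$. Then $\sqrt{\chi(V)}$ is the $L^2(dy)$ norm of $\langle A_yf_y,f_y\rangle/\|f_y\|$.

The gradient of $f\mapsto\langle A_yf,f\rangle/\|f\|$ has norm at most $3\|\rho\|_\infty$. Since $\int\|f_y-f_y''\|^2dy=d_H^2(P_V,P_{V''})$, the triangle inequality gives (20).

By (20) and (a),
$$\chi(V)\le2\chi(V'')+2\big(0.3\sqrt\delta\big)^2\le0.9\,\delta+2\varepsilon.$$
Substituting this and (17) in (16) completes the proof. ∎

### D. Proof of Theorem 2

**Step 1: The noise.** The Rudin–Shapiro theorem [13] gives signs $\sigma_m=\pm1$ such that $|\sum_{m=1}^n\sigma_me^{\mathrm imx}|\le5\sqrt n$ for all $n$ and $x$. Put
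$$F(x)=\sum_{m=1}^n\sigma_m\cos\big((n+m)x\big),\qquad J=\sqrt{\tfrac12\log n},\qquad\eta=1/J.$$
Define the envelope
$$b(x)=e^{x^2/4}\int_{-J}^J\phi(x-k)\,dk=\frac1{\sqrt{2\pi}}\int_{-J}^Je^{k^2/2}e^{-(x-2k)^2/4}\,dk, \tag{21}$$
and let
$$\rho_0=\frac\theta n\,bF.$$
The constant $\theta\in(0,1]$ is fixed in Step 3. Until then, no implied constant depends on it. By (21), $b\le Jn^{1/4}$, so $\|\rho_0\|_\infty\le5Jn^{-1/4}$.

The second form in (21) also gives $|\hat b(\omega)|\lesssim ne^{-\omega^2}$. Thus $|\hat\rho_0|\lesssim n$ everywhere, and $|\hat\rho_0(\omega)|\lesssim ne^{-n^2/4}$ for $|\omega|\le n/2$. By Fourier inversion, for each fixed $s>0$,
$$\big\|(\rho_0*\gamma_s)^{(l)}\big\|_\infty\le e^{-cn^2},\qquad l=0,1,2. \tag{22}$$
Here $c$ and the threshold on $n$ depend on $s$. We use only finitely many values of $s$, determined by $P$ and $Q$.

Taking $s=1$ and evaluating at the origin shows that the moments of $\phi\rho_0$ of orders $0,1,2$ are $O(e^{-cn^2})$. The corresponding moment vectors of $\phi$, $\phi\sin x$ and $\phi\cos x$ are $(1,0,1)$, $e^{-1/2}(0,1,0)$ and $e^{-1/2}(1,0,0)$, which are linearly independent. So there is $\rho_1\in\operatorname{span}\{1,\sin x,\cos x\}$ with $\|\rho_1\|_\infty\le e^{-cn^2}$ such that, for
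$$\rho=\rho_0-\rho_1,$$
these three moments of $\phi\rho$ vanish. Then $p=\phi\cdot(1+\rho)$ is a smooth positive density with zero mean and unit variance. Conditions (a) and (b) of Lemma 2 hold with $\varepsilon=e^{-cn^2}$.

We will also use the Gaussian conditioning identity, valid for bounded $f$:
$$\frac{\big((\phi f)*\gamma_s\big)(y)}{\gamma_{1+s}(y)}=\big(f*\gamma_{s/(1+s)}\big)\Big(\frac y{1+s}\Big). \tag{23}$$

**Step 2: A Fourier bound.** Let $r=\phi\rho_0$. We claim that for all real $s$ and $\omega$,
$$\Big|\int r'(x)e^{(s/2-\mathrm i\omega)x}dx\Big|\lesssim\theta\,e^{s^2/4-2\eta|s|}. \tag{24}$$
Evaluating the Gaussian integral for each $k$ in (21) gives
$$\Big|\int\phi(x)b(x)e^{(s/2-\mathrm i\omega)x}dx\Big|\lesssim e^{s^2/4-\omega^2/3}B(s),\qquad B(s)=\int_{-J}^Je^{-(k-s)^2/6}dk.$$
After an integration by parts, the left side of (24) is therefore at most a constant times
$$\frac\theta n\,e^{s^2/4}B(s)\sum_{n<|m|\le2n}(|s|+|\omega|)\,e^{-(\omega-m)^2/3}\lesssim\theta\,e^{s^2/4}B(s)\Big(1+\frac{|s|}n\Big).$$
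Finally, $1+|s|/n\le e^{\eta|s|}$. Since $\eta J=1$ and $\eta\le1$, we also have $e^{3\eta|s|}B(s)\le e^3\int e^{3|u|-u^2/6}du$. This proves (24).

**Step 3: Condition (c).** Let $V_0\sim\mathcal N(0,t)$ and $|V-V_0|\le\eta$. Put
$$g=\phi*P_V,\qquad j(x)=\Pr(V>x)-\Pr(V_0>x).$$
Then
$$r*P_V=r*\gamma_t-r'*j. \tag{25}$$

We have $\phi(y-V)\ge\phi(y-V_0)e^{-\eta|y-V_0|-1/2}$ and $E\big[|G|\,\big|\,V_0+G=y\big]\le|y|+1$. Jensen's inequality gives
$$g(y)\gtrsim\gamma_{1+t}(y)\,e^{-\eta|y|}. \tag{26}$$
By (22), (23) and (26), $\int(r*\gamma_t)^2/g\le e^{-cn^2}$.

For the other term of (25), Plancherel's theorem and (24) give, for every real $s$,
$$\int(r'*j)^2(y)\,e^{sy}dy\lesssim\theta^2e^{s^2/2-4\eta|s|}\int j^2(x)\,e^{sx}dx.$$
Multiply by $e^{-(1+t)s^2/2+2\eta|s|}$ and integrate over $s$. Since $t<1$, the weight on the left becomes
$$\int e^{sy-(1+t)s^2/2+2\eta|s|}ds\gtrsim\exp\frac{(|y|+2\eta)^2}{2(1+t)}\gtrsim\frac{e^{\eta|y|}}{\gamma_{1+t}(y)}\gtrsim\frac1{g(y)}.$$
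The weight on the right is at most
$$\int e^{sx-ts^2/2-\eta|s|}ds\lesssim\exp\frac{(|x|-\eta)^2}{2t}\lesssim\zeta(x),\qquad \zeta(x):=\frac{e^{-\eta|x|/t}}{\gamma_t(x)}.$$
Hence
$$\int\frac{(r'*j)^2}g\lesssim\theta^2\int j^2\zeta. \tag{27}$$

Let $\mathcal I$ be the random interval between $V_0$ and $V$, and let $\mathcal I'$ be an independent copy. Since $|j(x)|\le\Pr(x\in\mathcal I)$, symmetry gives
$$j^2(x)\le2\Pr\big(x\in\mathcal I\cap\mathcal I',\ |\mathcal I'|\le|\mathcal I|\big).$$
On this event, the Gaussian endpoint of $\mathcal I'$ is within $|\mathcal I|\le\eta$ of $x$. Given $\mathcal I$, that has probability at most $2|\mathcal I|\gamma_t(x)e^{\eta|x|/t}=2|\mathcal I|/\zeta(x)$. Integrating over $x$,
$$\int j^2\zeta\le4E|\mathcal I|^2=4E(V-V_0)^2. \tag{28}$$

The correction $\rho_1$ changes $\sqrt{\chi(V)}$ by at most $\|\rho_1\|_\infty$. Combining (25)–(28),
$$\chi(V)\le O(\theta^2)\,E(V-V_0)^2+e^{-cn^2}.$$
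Fix $\theta$, depending only on $P$ and $Q$, so that the coefficient is at most $1/100$. Then (c) holds, and Lemma 2 gives
$$C\le C_G+e^{-cn^2}. \tag{29}$$

**Step 4: The non-Gaussianity.** On $[-J,J]$ we have $\phi b^2\gtrsim1$. The function $F$ is $2\pi$-periodic with mean square $n/2$. Hence $\int\phi\rho_0^2\gtrsim J/n$, and the same bound holds for $\rho$. Since $\Psi(1+z)\ge z^2/4$ for $|z|\le1$,
$$D(N)=\int\phi\,\Psi(1+\rho)\ge c_2\frac{\sqrt{\log n}}n.$$

Given a small $D$, take $n=\lfloor\frac12c_2\sqrt{\ell(D)}\rfloor$. Then $n\ge1/D$, and so $D(N)\ge D$. Multiply $\rho$ by a factor in $(0,1]$, chosen by continuity so that $D(N)=D$. This preserves (a)–(c), and hence (29). Moreover, $\|\rho\|_\infty\le n^{-1/5}\le D^{1/5}$.

Without interference, a Gaussian input achieves
$$C_G+D-D(\gamma_P*p\,\|\,\gamma_{1+P}).$$
By (23) and (22), the last divergence is at most $\|\rho*\gamma_{P/(1+P)}\|_\infty^2\le e^{-cn^2}$. Since $n^2\gtrsim\ell(D)$, both inequalities of the theorem follow. ∎

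## V. Conclusions

For memoryless noise that does not depend on the input, the second-order bound of [1] can be raised by a positive amount that depends only on the SNR and on the non-Gaussianity $D$ of the noise. At fixed powers and small $D$, the best such amount is $\exp(-\Theta(D^{-2}\log(1/D)))$. Without interference it is $\Theta(D)$. Any independent Gaussian component in the interference suffices to cause this drop for a suitable noise.

The results are asymptotic in $D$, and we have not optimized the constants or the thresholds. The exact constant in the exponent, and its dependence on the signal and interference powers, remain open.

## References

[1] I. Bergel, D. Yellin and S. Shamai, "A lower bound on the data rate of dirty paper coding in general noise and interference," *IEEE Wireless Commun. Lett.*, 2014; arXiv:1507.03804.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

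[3] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[5] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[6] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] S. Ihara, "On the capacity of channels with additive non-Gaussian noise," *Inf. Control*, vol. 37, 1978.

[9] L. Gavalakis, I. Kontoyiannis and M. Madiman, "The entropic doubling constant and robustness of Gaussian codebooks for additive-noise channels," arXiv:2403.07209, 2024.

[10] A. S. Cohen and A. Lapidoth, "Generalized writing on dirty paper," in *Proc. IEEE ISIT*, 2002.

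[11] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] F. P. Calmon, Y. Polyanskiy and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1504.04419.
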